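\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\del}{\partial}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}

\title{\bf Finite volume partition functions\\ and a Lee--Yang theorem for the vacuum angle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We locate the zeros, in the complex vacuum angle $\theta$, of the
Leutwyler--Smilga finite volume partition function. For any number of
flavors and arbitrary positive quark masses, they all satisfy
$\re\theta=\pi$ (mod $2\pi$). This holds for each of the three patterns of
chiral symmetry breaking, and more generally for every Dyson index $\beta>0$.
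It extends a result of Akemann, Lenaghan and Splittorff for two flavors.
It follows that, for two or more flavors, the topological charge is
distributed exactly as the net charge of an ideal Fermi gas. The proof adds
one flavor at a time by means of a diffusion equation for rectangular random
matrices. It also shows that the massive chiral random matrix partition
function is a multiplier sequence in the number of rows.
\end{abstract}

\section{Introduction}

When a Euclidean box of volume $V$ is large on the hadronic scale but small
compared with the pion Compton wavelength, the QCD partition function reduces
at leading order to a group integral \cite{LS}. For $N\equiv N_f$ flavors it is
\begin{equation}
Z(x,\theta)=\int_{SU(N)}dU\,
\exp\Big(\tfrac12e^{i\theta/N}\tr XU+\tfrac12e^{-i\theta/N}\tr XU^\dagger\Big)
=\sum_{\nu\in\mathbb Z}e^{i\nu\theta}Z_\nu(x).
\label{ztheta}
\end{equation}
Here $X={\rm diag}(x_1,\dots,x_N)$ with $x_k=m_kV\Sigma$, the $m_k$ are the
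quark masses, and $\Sigma$ is the chiral condensate. For different masses,
Jackson, \c Sener and Verbaarschot \cite{JSV} found
\begin{equation}
Z_\nu(x)=2^{N(N-1)/2}\prod_{k=1}^N(k-1)!\;
\frac{\det_{k,l}\big[x_k^{l-1}I_\nu^{(l-1)}(x_k)\big]}{\prod_{k<l}(x_l^2-x_k^2)} .
\label{jsv}
\end{equation}
They proved this for $\nu=0$; for general $\nu$ see \cite{Bal}.

Formula (\ref{jsv}) describes one topological sector at a time. We ask what
kind of sequence the $Z_\nu$ form as $\nu$ varies, or equivalently where their
generating function (\ref{ztheta}) vanishes. The zeros determine the
distribution of the topological charge. Following Lee and Yang \cite{LY}, they
also control the phase transitions in $\theta$, such as Dashen's at
$\theta=\pi$ \cite{Dashen}.

For two flavors the sum over $\nu$ is a single Bessel function. Akemann,
Lenaghan and Splittorff \cite{ALS} used this to show that the zeros have
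$\re\theta=\pi$. For more flavors the sum has been reduced to $N-2$ angular
integrals \cite{LW}, from which the zeros cannot be read off. Aguado and Asorey
\cite{AA} studied the factorization of the QCD partition function over its
zeros in $\theta$, without locating them. At equal masses (\ref{jsv}) is a
Toeplitz minor, and the problem is then a limiting case of a question of Fisk
\cite{Fisk}, whose $2\times2$ case is a theorem of Br\"and\'en \cite{Branden}.
This description is lost for different masses, and we shall not use it. The aim
of this paper is to locate the zeros for all $N$, all positive masses and all
symmetry classes.

Section 2 recalls the two flavor case and states the general result. In section
3 we derive a diffusion equation for the average fermion determinant of
rectangular random matrices and show that it preserves a zero-free region. The
second step builds on an idea of Liu \cite{Liu} and Sun \cite{Sun}, who recently
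proved the Lee--Yang theorem for the $O(D)$ model. In section 4 we show that the
initial condition for $N$ flavors is a solution for $N-1$ flavors, which gives
the result by induction. Section 5 contains the consequences for the topological
charge.

\section{The zeros for two flavors and the result for any number of flavors}

For $N=2$ the integral (\ref{ztheta}) equals \cite{LS}
\begin{equation}
Z=\frac{2I_1(\mu)}{\mu}=\prod_{l=1}^\infty\Big(1+\frac{\mu^2}{j_l^2}\Big),
\qquad \mu^2=x_1^2+x_2^2+2x_1x_2\cos\theta ,
\label{two}
\end{equation}
where the $j_l$ are the positive zeros of $J_1$. For positive masses a zero
requires $\cos\theta<-1$, so that $\re\theta=\pi$ (mod $2\pi$). We may instead
take $0\le\theta<\pi$ and $x_2>0$ and solve for $x_1$. This gives zeros at
\begin{equation}
x_1=-x_2\cos\theta+i\sqrt{x_2^2\sin^2\theta+j_l^2}\, .
\label{twozeros}
\end{equation}
Their phase tends to $\pi/2$ as $x_2\to0$, and to $\pi-\theta$ as
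$x_2\to\infty$. We shall see that these two angles bound a zero-free region for
every $N$.

All symmetry classes can be treated together. Fix a Dyson index $\beta>0$ and put
\[
\gamma=2/\beta,\qquad \gamma_k=1+\gamma(k-1).
\]
For a partition $\kappa$ with at most $N$ parts, let $C_\kappa$ be the Jack
polynomial with parameter $1/\gamma$, normalized by
$\sum_{|\kappa|=l}C_\kappa(y)=(y_1+\dots+y_N)^l$. Its coefficients are
nonnegative. With $(c)_l=c(c+1)\cdots(c+l-1)$ and
$[c]_\kappa=\prod_i(c-\gamma(i-1))_{\kappa_i}$, define
\begin{equation}
Z_\nu(x)=\prod_{k=1}^N\frac{(x_k/2)^{|\nu|}}{(\gamma_k)_{|\nu|}}\;
\sum_\kappa\frac{C_\kappa(x^2/4)}{|\kappa|!\,[\,|\nu|+\gamma_N]_\kappa},
\qquad Z(x,\theta)=\sum_{\nu\in\mathbb Z} e^{i\nu\theta}Z_\nu(x).
\label{zbeta}
\end{equation}
On bounded sets of $x$ we have $|Z_\nu|\le C^{|\nu|+1}/(|\nu|!)^N$. Hence $Z$
is entire in $x$ and $\theta$.

For $\beta=2,4,1$ these are the usual finite volume partition functions
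\begin{equation}
Z_\nu(x)=\int dU\,D(U)^\nu\,e^{\re (U|X)} .
\label{coset}
\end{equation}
The integral uses the invariant probability measure on the unitary, the
symmetric unitary, or the $2N\times2N$ antisymmetric unitary matrices,
respectively. In the first two cases $D=\det$ and $(U|X)=\tr UX^\dagger$. In
the third, $D$ is the Pfaffian, the trace is halved, and $X$ has diagonal
blocks $x_k\,i\sigma_2$. (For adjoint quarks, $\beta=4$, the charge $\nu$ is
measured in units of $1/N_c$.)

To verify (\ref{coset}), we use the expansion of Faraut and Kor\'anyi \cite{FK},
$e^{(U|W)}=\sum_\kappa K_\kappa(U,W)$. The functions
$[\gamma_N]_\kappa K_\kappa$ are the reproducing kernels in $L^2(dU)$ of
mutually orthogonal spaces of polynomials $\mathcal P_\kappa$. Moreover,
$K_\kappa(X,X)=C_\kappa(x^2)/|\kappa|!$, and
$D^\nu\mathcal P_\kappa=\mathcal P_{\kappa+\nu}$ for $\nu\ge0$, where $\nu$ is
added to all $N$ parts. The integral is therefore
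$D(X/2)^\nu\sum_\kappa K_\kappa(X/2,X/2)/[\gamma_N]_{\kappa+\nu}$, which is
(\ref{zbeta}). Complex conjugation of $U$ gives negative $\nu$. In particular,
$\beta=2$ reproduces (\ref{ztheta}) and (\ref{jsv}).

\begin{theorem}\label{main}
Let $\beta>0$ and $N\ge1$, and let $x_1,\dots,x_N$ be nonzero complex numbers.
Then $Z(x,\theta)\neq0$ whenever
\begin{equation}
\sum_{k=1}^N|\arg x_k|<\min\Big(\frac\pi2,\ \pi-|\re\theta|\Big).
\label{region}
\end{equation}
In particular, for positive masses every zero in $\theta$ has
$\re\theta=\pi$ {\rm(mod $2\pi$)}.
\end{theorem}

By (\ref{twozeros}), neither bound in (\ref{region}) can be increased when
$N=\beta=2$.

We shall obtain Theorem \ref{main} from a statement about finite matrices.
Consider the Gaussian chiral ensemble \cite{SV} of $n\times\ell$ matrices, with
$n,\ell\ge0$. Throughout, $\nu=n-\ell$ and $r=\min(n,\ell)$. The $r$ nonzero
squared singular values $y_i>0$ have density proportional to
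\begin{equation}
W(y)=\prod_{i=1}^ry_i^{(|\nu|+1)/\gamma-1}e^{-y_i/\gamma}
\prod_{i<k}|y_i-y_k|^{2/\gamma},
\label{weight}
\end{equation}
which makes sense for all $\beta>0$. Write $\langle\cdots\rangle_{n,\ell}$ for
the normalized average. The partition function with masses $\mu_k$ is
\begin{equation}
\cZ_{n,\ell}(\mu)=\prod_{k=1}^N\mu_k^{|\nu|}\,
\Big\langle\prod_{i=1}^r\prod_{k=1}^N(y_i+\mu_k^2)\Big\rangle_{n,\ell}.
\label{rmt}
\end{equation}

\begin{theorem}\label{finite}
Let $\beta>0$, $\ell\ge0$ and $\mu_1,\dots,\mu_N>0$. If a polynomial
$\sum_nh_nz^n$ has only real zeros, then so does
$\sum_nh_n\cZ_{n,\ell}(\mu)z^n$. That is, $n\mapsto\cZ_{n,\ell}(\mu)$ is a
multiplier sequence in the sense of P\'olya and Schur.
\end{theorem}

\section{A diffusion equation for rectangular random matrices}

Fix $\ell$, a nonzero polynomial $h(z)=\sum_nh_nz^n$, and positive numbers
$\lambda_1,\dots,\lambda_{N-1}$. We replace the polynomial
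$\prod_k(y+\mu_k^2)$ in (\ref{rmt}) by $P(y)\phi(y)$, where
\begin{equation}
P(y)=\prod_{j=1}^{N-1}\Big(1+\frac y{\lambda_j}\Big),\qquad
\phi(y)=\tau y+ab+\sum_{j=1}^{N-1}t_j\rho_j(y),\qquad
\rho_j(y)=\frac y{y+\lambda_j}.
\label{phi}
\end{equation}
The generating function
\begin{equation}
F_N(\tau;a,b,t;\lambda)=\sum_nh_n\,a^{n-r}b^{\ell-r}
\Big\langle\prod_{i=1}^rP(y_i)\phi(y_i)\Big\rangle_{n,\ell}
\label{F}
\end{equation}
is a polynomial in $\tau,a,b$ and the $t_j$. In these variables it obeys an
equation that contains neither $n$ nor the $\lambda_j$.

\begin{lemma}\label{pde}
The function $F_N$ satisfies
\begin{equation}
\frac{\del F_N}{\del\tau}=\Big[\del_a\del_b+
\sum_{j=1}^{N-1}\big(t_j\del_{t_j}^2+\gamma\,\del_{t_j}\big)\Big]F_N .
\label{diffusion}
\end{equation}
\end{lemma}

\begin{proof}
Fix $n$, put $t_0=ab$, and let $G(\tau,t_0,\dots,t_{N-1})$ be the average in
(\ref{F}). Its prefactor is $a^{|\nu|}$ or $b^{|\nu|}$. In either case
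$\del_a\del_b$ acts on $G$ as $t_0\del_{t_0}^2+(|\nu|+1)\del_{t_0}$.

Let $\Phi_i=\prod_kP(y_k)\prod_{k\ne i}\phi(y_k)$. Since $\phi$ is linear in
the parameters,
\begin{align}
\del_\tau G&=\Big\langle\sum_iy_i\Phi_i\Big\rangle ,\label{d1}\\
\Big[(|\nu|+1)\del_{t_0}+\gamma\sum_{j\ge1}\del_{t_j}\Big]G&=
\Big\langle\sum_i\Phi_i\Big(|\nu|+1+\gamma\sum_j\rho_j(y_i)\Big)\Big\rangle .
\label{d2}
\end{align}
For the second derivatives we use the identity
\[
t_0+\sum_{j\ge1}t_j\rho_j(y)\rho_j(y')=\frac{y\phi(y')-y'\phi(y)}{y-y'},
\]
which can be checked for each term of $\phi$ separately. It gives
\begin{equation}
\sum_{j\ge0}t_j\del_{t_j}^2G=
\Big\langle\sum_{i\ne k}\frac{y_i\Phi_i-y_k\Phi_k}{y_i-y_k}\Big\rangle
=\Big\langle\sum_i\Phi_i\sum_{k\ne i}\frac{2y_i}{y_i-y_k}\Big\rangle .
\label{d3}
\end{equation}
Each term is integrable because $\beta>0$.

The function $y_i\Phi_iW$ is absolutely continuous in $y_i$ and vanishes at $0$
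and $\infty$. The integral of its derivative is thus zero. Using
$yP'/P=\sum_j\rho_j$, we find
\[
\Big\langle\Phi_i\Big(|\nu|+1-y_i+\gamma\sum_j\rho_j(y_i)
+\sum_{k\ne i}\frac{2y_i}{y_i-y_k}\Big)\Big\rangle=0 .
\]
Summing over $i$ shows that (\ref{d1}) is the sum of (\ref{d2}) and (\ref{d3}).
\end{proof}

We now change variables to $s$ and $u=(u_0,\dots,u_{N-1})$, defined by
\begin{equation}
a=u_0+s,\qquad b=u_0-s,\qquad t_j=u_j^2\quad(j\ge1).
\label{coords}
\end{equation}
Then (\ref{diffusion}) reads $4\del_\tau F_N=\cL F_N$, with
\begin{equation}
\cL=-\del_s^2+\del_{u_0}^2+\sum_{j=1}^{N-1}
\Big(\del_{u_j}^2+\frac{2\gamma-1}{u_j}\del_{u_j}\Big).
\label{L}
\end{equation}
This operator acts on polynomials that are even in each of $u_1,\dots,u_{N-1}$.
It lowers the degree by two, so $e^{\tau\cL}$ is a finite sum on each
polynomial and leaves the part of highest degree unchanged.

For $0<c\le1$ let $\Gamma_c=\{(s,u)\in\R^{1+N}:s>c|u|\}$, and let $e=(1,0)$.
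Let $p(s,u)$ be a complex polynomial of degree $d$, even in each of
$u_1,\dots,u_{N-1}$. We call it \emph{$c$-admissible} if
\begin{itemize}
\item[(i)] its homogeneous part $p_d$ of degree $d$ has no zeros on $\Gamma_c$;
\item[(ii)] $p(s,u)\ne0$ when $\im s>0$ and $u$ is real.
\end{itemize}
By (i), the coefficient of $s^d$ is a nonzero constant. The roots in $s$
therefore depend continuously on $u$ and on the coefficients of $p$.

A classical argument of G\aa rding \cite{Garding} shows that
\begin{equation}
\text{a $c$-admissible polynomial has no zeros in }\R^{1+N}+i\Gamma_c .
\label{tube}
\end{equation}
Indeed, take $w$ real, $\epsilon>0$ and $v\in\Gamma_c$. The polynomial
$\zeta\mapsto p(w+i\epsilon e+\zeta v)$ has degree $d$ and no real zeros. Its
number of zeros in the upper half plane is thus independent of $v$, and for
$v=e$ there are none. Setting $\zeta=i$ gives (\ref{tube}).

\begin{lemma}\label{flow}
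Let $\gamma>0$ and $\tau\ge0$. If $p$ is $1$-admissible, then so is
$e^{\tau\cL}p$.
\end{lemma}

When $2\gamma$ is an integer, $\cL$ is the radial part of a wave operator, and
the lemma follows from Liu's result \cite[Prop.~3.2]{Liu}; see also
\cite[Lemma~3]{Sun}. We give a proof for all $\gamma$. Like Liu's, it combines
Nuij's smoothing \cite{Nuij} with an analysis of the first moment at which the
property could fail.

\begin{proof}
Only (ii) needs proof, and we may assume $d\ge1$.

\emph{Step 1: smoothing.} We claim that it suffices to treat polynomials that
are $c$-admissible for some $c<1$ and for which $p_d(\cdot,u)$ has simple roots
for every real $u\ne0$.

For real $u$, the polynomial
$p_d(s,u)=\lim_{R\to\infty}R^{-d}p(Rs,Ru)$ has no roots with $\im s>0$.
Replacing $(s,u)$ by $(-s,-u)$ shows that its roots are real. By (i) they lie in
$[-|u|,|u|]$. For $0<c'<c<1$ and $\delta>0$, put
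\[
\tilde p(s,u)=\Big(1-\delta^2\sum_{j\ge0}u_j^2\;\del_s^2\Big)^d\,p(s,c'u).
\]
This has the same degree and parity as $p$. For real $u$ the operator is a
product of factors $1+\alpha\del_s$ with $\alpha=\pm\delta|u|$.

If a nonconstant polynomial $q(s)$ has no zeros in the upper half plane, then
$\im(q'/q)<0$ there. Hence these factors preserve (ii), and in the same way they
preserve reality of the roots. If $q$ has real roots and $\alpha\ne0$, then
$q+\alpha q'$ has the old roots with multiplicity reduced by one. Its other
roots are simple, since $(q'/q)'<0$ on the real axis. So $\tilde p_d(\cdot,u)$
has simple real roots for $u\ne0$. For small $\delta$ they lie in
$[-c|u|,c|u|]$, by compactness of the unit sphere.

Finally, $\tilde p\to p$ as $c'\to1$ and $\delta\to0$, and (ii) passes from
$e^{\tau\cL}\tilde p$ to its limit. This proves the claim. We assume from now
on that $p$ has the two extra properties.

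\emph{Step 2: large $u$.} Fix $\tau_1>0$ and $\epsilon>0$, and define
\[
q_\tau(s,u)=(e^{\tau\cL}p)\big(s+i\epsilon(1+\tau),u\big),
\qquad 0\le\tau\le\tau_1 .
\]
We shall show that all roots of $q_\tau(\cdot,u)$ have $\im s<0$ for real $u$.
The lemma then follows on letting $\epsilon\to0$.

The assertion is clear for $\tau=0$. For large $|u|$, the roots of $p(\cdot,u)$
are $O(|u|)$ and are separated by at least a fixed multiple of $|u|$. On circles
of radius $\epsilon/2$ around them, $|p|\ge{\rm const}\cdot\epsilon|u|^{d-1}$.
On the same circles $e^{\tau\cL}p-p=O(|u|^{d-2})$, uniformly for
$\tau\le\tau_1$. By Rouch\'e's theorem, all roots of $q_\tau(\cdot,u)$ have
$\im s\le-\epsilon/2$ for $u$ outside a fixed ball.

\emph{Step 3: the first contact.} If the assertion fails, there is therefore a
first time $\tau_0>0$ at which $q_{\tau_0}$ has a real zero $w=(s^*,u^*)$. The
polynomial $q_{\tau_0}$ is still $c$-admissible. Let $k$ be the multiplicity of
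$s^*$ as a root in $s$, and put $f_\tau=\del_s^{k-1}q_\tau$ and $f=f_{\tau_0}$.

By the Gauss--Lucas theorem in the variable $s$, the roots of $f_\tau(\cdot,u)$
have $\im s\le0$ for $\tau\le\tau_0$ and real $u$. By the same theorem and
(\ref{tube}), $f$ has no zeros in $\R^{1+N}+i\Gamma_c$.

The root $s^*$ of $f$ is simple, so it continues to an analytic root
$s=g(\tau,u)$ of $f_\tau$. At $(\tau_0,u^*)$ we must have $\im\del_\tau g\ge0$.
Since $\del_\tau f_\tau=\cL f_\tau+i\epsilon\del_sf_\tau$, we have
$\del_\tau g=-\cL f/\del_sf-i\epsilon$. Thus
\begin{equation}
\im\frac{\cL f}{\del_sf}(w)\le-\epsilon .
\label{contra}
\end{equation}

\emph{Step 4: the opposite inequality.} For a real vector $v=(v_s,v_u)$ define
\[
\xi(v)=\frac{\del_vf}{\del_sf}(w)=v_s-v_u\cdot\nabla_ug,\qquad
B(v)=-\im\frac{\del_v^2f}{\del_sf}(w).
\]
On real $u$, the function $\im g(\tau_0,u)$ has a local maximum at $u^*$. Hence
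$\nabla_ug$ and $\xi$ are real. If $\xi(v)=0$, differentiating
$f(g(\tau_0,u),u)=0$ twice along $v_u$ gives
\begin{equation}
B(v)=\im\del_{v_u}^2g\le0\qquad(v\in\ker\xi).
\label{tangent}
\end{equation}

No $v\in\Gamma_c$ lies in $\ker\xi$. Otherwise the zero of $f$ above
$u^*+i\delta v_u$ would be $w+i\delta v+O(\delta^2)$, which lies in the
zero-free tube for small $\delta>0$. Since $\xi(e)=1$, it follows that $\xi>0$
on $\Gamma_c$, and so $|\nabla_ug|\le c<1$. For $v\in\Gamma_c$ we can write
\[
f(w+\zeta v)=\zeta\,\xi(v)\,\del_sf(w)\prod_l(1-\zeta/\zeta_l),
\qquad \zeta_l\neq0,\quad\im\zeta_l\le0 .
\]
Comparing the coefficients of $\zeta^2$ gives
\begin{equation}
B(v)=2\xi(v)\sum_l\im\frac1{\zeta_l}\ge0\qquad(v\in\Gamma_c).
\label{normal}
\end{equation}

The vector $(1,\nabla_ug)$ lies in $\Gamma_1\subset\Gamma_c$, and it is
orthogonal to $\ker\xi$ in the Minkowski metric. Normalize it to a unit vector
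$v_0$, and complete it to a Lorentz frame by $v_1,\dots,v_N\in\ker\xi$. Suppose
that $u_j^*=0$ for some $j\ge1$. By evenness the $u_j$ direction lies in
$\ker\xi$, and we include it in the frame. For such $j$ we have
$u_j^{-1}\del_{u_j}f=\del_{u_j}^2f$ at $w$. Lorentz invariance of the wave
operator now gives, at $w$,
\[
\cL f=-\del_{v_0}^2f+\sum_{l=1}^N\alpha_l\,\del_{v_l}^2f
+\sum_{j\ge1,\ u_j^*\ne0}\frac{2\gamma-1}{u_j^*}\,\del_{u_j}f,
\qquad\alpha_l\in\{1,2\gamma\}.
\]
The last sum is a real multiple of $\del_sf$. By (\ref{tangent}) and
(\ref{normal}),
\[
\im\frac{\cL f}{\del_sf}(w)=B(v_0)-\sum_l\alpha_lB(v_l)\ge0 ,
\]
which contradicts (\ref{contra}).
\end{proof}

\section{The zeros of the partition function for different masses}

At $\tau=0$ the polynomial $P\phi$ has degree at most $N-1$, so that one flavor
has decoupled. This allows an induction on $N$.

\begin{lemma}\label{induction}
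Suppose that $h$ has no zeros in the open upper half plane. Then
$F_N(\tau;a,b,t;\lambda)\ne0$ for all $\tau\ge0$, $t_j\ge0$, $\lambda_j>0$ and
$\im a>0>\im b$.
\end{lemma}

\begin{proof}
Let $p$ be $F_N$ at $\tau=0$, written in the variables (\ref{coords}). It
suffices to show that $p$ is $1$-admissible. For then $F_N=e^{\tau\cL/4}p$ is
$1$-admissible by Lemmas \ref{pde} and \ref{flow}. The points in the statement
have $\im s>|\im u_0|$ and real $u_1,\dots,u_{N-1}$, so (\ref{tube}) applies to
them.

At $\tau=0$ the $n$th term of (\ref{F}) is homogeneous of degree $n+\ell$ in
$(s,u)$. The top part of $p$ is therefore the term with $n=\deg h$. On
$\Gamma_1$ we have $a>0>b$. For all $y>0$ we also have $P(y)>0$ and
\[
\phi(y)=-s^2+u_0^2+\sum_{j\ge1}u_j^2\rho_j(y)<0 ,
\]
because $0<\rho_j(y)<1$. The integrand thus has a fixed sign, which proves (i).

For (ii) we use induction on $N$. If $N=1$, then $p=h(a)b^\ell$, and (ii) is
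clear. Let $N\ge2$ and $\im a>0>\im b$. By continuity of the roots in $s$, we
may assume that the $t_j$ are positive and the $\lambda_j$ distinct. Put
\[
T=\sum_jt_j,\qquad\sigma=ab+T,\qquad
R(y)=\frac1T\sum_j\frac{t_j\lambda_j}{y+\lambda_j},
\]
so that $\phi=\sigma-TR$ at $\tau=0$. The number $\sigma/b=a+T/b$ lies in the
upper half plane. Hence $\sigma\ne0$, and $\tilde b=b/\sigma$ has
$\im\tilde b<0$.

The function $R$ has $R(0)=1$, and $R'<0$ between its $N-1$ poles. It therefore
has $N-2$ simple negative zeros $-\tilde\lambda_j$, and
$\tilde P=PR=\prod_j(1+y/\tilde\lambda_j)$. Partial fractions give
\[
\frac1{R(y)}=1+\tilde\tau y+\sum_{j=1}^{N-2}\frac{\tilde t_j\,y}{y+\tilde\lambda_j},
\qquad\tilde\tau=\frac T{\sum_jt_j\lambda_j}>0,\qquad
\tilde t_j=\frac{-1}{\tilde\lambda_jR'(-\tilde\lambda_j)}>0 .
\]
Since $1-T/\sigma=a\tilde b$, we obtain
\[
P\phi=\sigma\tilde P\Big(\frac1R-\frac T\sigma\Big)
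=\sigma\tilde P\Big(\tilde\tau y+a\tilde b
+\sum_j\frac{\tilde t_j\,y}{y+\tilde\lambda_j}\Big).
\]
Apart from the factor $\sigma$, this has the form (\ref{phi}) with $N-1$
flavors. Inserting it in (\ref{F}) and using
$b^{\ell-r}\sigma^r=\sigma^\ell\,\tilde b^{\ell-r}$, we find the recursion
\begin{equation}
F_N(0;a,b,t;\lambda)=\sigma^\ell\,
F_{N-1}(\tilde\tau;a,\tilde b,\tilde t;\tilde\lambda).
\label{recursion}
\end{equation}
The right hand side is nonzero by the induction hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
In (\ref{F}) take $\tau=1$, $t_j=0$, $\lambda_j=\mu_{j+1}^2$, $a=\mu_1z$ and
$b=\mu_1/z$. With $\omega=\mu_2\cdots\mu_N$ we have
$P\phi=\omega^{-2}\prod_k(y+\mu_k^2)$. Since $2r=n+\ell-|\nu|$, this gives
\[
F_N=(\omega z)^{-\ell}\sum_nh_n\,\cZ_{n,\ell}(\mu)\,(z/\omega)^n .
\]
We apply Lemma \ref{induction} with $h(\omega z)$ in place of $h(z)$. If $h$ has
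no zeros in the open upper half plane and $\mu_2,\dots,\mu_N>0$, we conclude that
\begin{equation}
\sum_nh_n\,\cZ_{n,\ell}(\mu)\,z^n\ne0
\qquad\text{for}\qquad\im(\mu_1z)>0>\im(\mu_1/z).
\label{key}
\end{equation}
Here $\mu_1$ may be complex. For $\mu_1>0$ the condition is just $\im z>0$. A
polynomial $h$ with only real zeros is a multiple of a real polynomial, so
conjugation excludes the lower half plane as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We take the microscopic limit of (\ref{key}). Kaneko's formula
\cite{Kaneko}, with its constant fixed by the Laguerre--Selberg integral, states
that
\[
\Big\langle\prod_{i,k}(y_i+\mu_k^2)\Big\rangle_{n,\ell}
=\prod_{k=1}^N(|\nu|+\gamma_k)_r\,
\sum_\kappa\frac{[-r]_\kappa\,C_\kappa(-\mu^2)}{|\kappa|!\,[\,|\nu|+\gamma_N]_\kappa}.
\]
For $\ell\ge1$ and $|\nu|\le\ell$, define
\[
Z^{(\ell)}_\nu(x)=\frac{\binom{2\ell}{\ell+\nu}}{\binom{2\ell}\ell}\,
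\frac{\cZ_{\ell+\nu,\ell}\big(x/(2\sqrt\ell)\big)}{\ell^{N\nu/2}\prod_k(\gamma_k)_\ell},
\qquad Z^{(\ell)}(x,\theta)=\sum_{|\nu|\le\ell}e^{i\nu\theta}Z_\nu^{(\ell)}(x).
\]
With $\nu_+=\max(\nu,0)$, the formula above gives
\[
Z^{(\ell)}_\nu=\frac{\binom{2\ell}{\ell+\nu}}{\binom{2\ell}\ell}
\prod_{k=1}^N\frac{(\ell+\gamma_k)_{\nu_+}}{\ell^{\nu_+}}
\frac{(x_k/2)^{|\nu|}}{(\gamma_k)_{|\nu|}}
\sum_\kappa\frac{[-r]_\kappa}{(-\ell)^{|\kappa|}}\,
\frac{C_\kappa(x^2/4)}{|\kappa|!\,[\,|\nu|+\gamma_N]_\kappa}.
\]
This differs from (\ref{zbeta}) by three kinds of factors, each of which tends
to $1$ as $\ell\to\infty$. In the order in which they appear, they are bounded
by $1$, $(2+\gamma N)^{|\nu|}$ and $(1+\gamma N)^{|\kappa|}$. Moreover,
$(\gamma_k)_{|\nu|}\ge|\nu|!$ and $[\,|\nu|+\gamma_N]_\kappa\ge1$. By dominated
convergence, $Z^{(\ell)}\to Z$ uniformly on bounded sets of complex $x$ and
$\theta$.

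Let $x_2,\dots,x_N>0$, and put $\alpha=\min(\pi/2,\pi-|\re\theta|)$. Suppose
that $x_1\neq0$ and $|\arg x_1|<\alpha$. Let $\psi$ be the point of $[0,\pi]$
closest to $\pi/2-\re\theta$. Then $z=e^{i(\theta+\psi)}$ has its argument in
$[\alpha,\pi-\alpha]$, so the condition in (\ref{key}) holds for
$\mu=x/(2\sqrt\ell)$. The polynomial
\[
h(\zeta)=\big(1+\ell^{-N/2}e^{-i\psi}\zeta\big)^{2\ell}
\]
has no zeros in the open upper half plane. With this choice, (\ref{key}) says
that $Z^{(\ell)}(x,\theta)\ne0$.

The pairs $(x_1,\theta)$ just described form a connected open set, and $Z>0$ at
its points with $x_1>0$ and $\theta=0$. By Hurwitz's theorem, $Z$ has no zeros
in this set. Since $Z$ is symmetric in the masses, the theorem is proved
whenever at most one mass is complex. In particular, it is proved for positive
masses.

For the full region (\ref{region}) we use the cross theorem for separately
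holomorphic functions \cite{JP}, in the following form. Let
$S=\{|\im\zeta|<\alpha\}$. Suppose that a function is continuous on the union of
the sets $\R^{k-1}\times S\times\R^{N-k}$, and is holomorphic in $\zeta_k$ on
the $k$th of them. Then it extends holomorphically to
$\sum_k|\im\zeta_k|<\alpha$. We apply this at fixed $\theta$ to $1/Z$, with
$x_k=e^{\zeta_k}$. The product of $Z$ and the extension equals $1$ on $\R^N$,
and hence on the whole domain. So $Z$ does not vanish there.
\end{proof}

\section{The distribution of the topological charge}

In this section the masses are positive and $N\ge2$. Being even and periodic in
$\theta$, $Z$ is an entire function of $\sin^2(\theta/2)$. The bound on $Z_\nu$
given after (\ref{zbeta}) shows that its order is at most $1/N<1$. It is not a
polynomial, because every $Z_\nu$ is positive. By Theorem \ref{main} its zeros
correspond to $\theta=\pi\pm i\eta_j$ with $\eta_j\ge0$. Hadamard's
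factorization theorem therefore gives
\begin{equation}
\frac{Z(x,\theta)}{Z(x,0)}=\prod_{j=1}^\infty\Big(1-q_j\sin^2\frac\theta2\Big)
=\prod_{j=1}^\infty
\frac{(1+e^{-\eta_j+i\theta})(1+e^{-\eta_j-i\theta})}{(1+e^{-\eta_j})^2},
\label{product}
\end{equation}
where $q_j=1/\cosh^2(\eta_j/2)\in(0,1]$ and $\sum_jq_j<\infty$. This is the
generalization of (\ref{two}). For $\beta=1,2,4$ all $\eta_j$ are positive,
since $Z(x,\pi)$ is then the integral of a positive function.

The last expression in (\ref{product}) is the partition function of an ideal
Fermi gas, with one level of charge $+1$ and one of charge $-1$ at each energy
$\eta_j$. Thus the topological charge, which has probabilities $Z_\nu/Z(x,0)$,
satisfies
\begin{equation}
\nu\overset{d}{=}\sum_j\big(n_j^+-n_j^-\big),\qquad
{\rm Prob}(n_j^\pm=1)=\frac1{e^{\eta_j}+1},
\label{fermi}
\end{equation}
with independent occupation numbers $n_j^\pm\in\{0,1\}$. In particular,
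$\langle\nu^2\rangle=\frac12\sum_jq_j$. We note three consequences.

First, the matrix $(Z_{\nu-\nu'})$ is a limit of products of bidiagonal matrices
with nonnegative entries. By the Cauchy--Binet formula, all its minors are
nonnegative:
\[
\det_{i,k}Z_{\nu_i-\nu_k'}(x)\ge0\qquad
(\nu_1<\dots<\nu_l,\quad\nu'_1<\dots<\nu'_l).
\]
The determinants (\ref{jsv}) therefore form a P\'olya frequency sequence in
$\nu$. The simplest nontrivial case is $Z_\nu^2\ge Z_{\nu-1}Z_{\nu+1}$.

Second, for real $|\theta|<\pi$ the free energy is
\[
E(\theta)=-\log\frac{Z(x,\theta)}{Z(x,0)}
=\sum_{k\ge1}\frac1k\Big(\sum_jq_j^k\Big)\sin^{2k}\frac\theta2 .
\]
All coefficients are positive, so $E$ increases strictly on $[0,\pi)$. Using
$0<q_j\le1$, we can bound it on both sides by the topological susceptibility
alone:
\begin{equation}
\langle\nu^2\rangle\,(1-\cos\theta)\le E(\theta)\le
-4\langle\nu^2\rangle\log\cos\frac\theta2 .
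\label{bounds}
\end{equation}
The lower bound is the free energy of the dilute instanton gas with the same
susceptibility. Similarly, the fourth cumulant of $\nu$ is
$\sum_j(q_j/2-3q_j^2/4)$, which lies between $-\frac12\langle\nu^2\rangle$ and
$\langle\nu^2\rangle$.

Third, each term of (\ref{fermi}) has mean zero, and its third absolute moment
equals its variance. By the Berry--Esseen theorem, the distribution function of
$\nu/\sqrt{\langle\nu^2\rangle}$ differs from that of a standard Gaussian by at
most $C/\sqrt{\langle\nu^2\rangle}$. The constant $C$ does not depend on $N$,
$\beta$ or the masses.

\section{Conclusions}

The Leutwyler--Smilga partition function obeys a Lee--Yang theorem in the vacuum
angle. For positive quark masses its zeros lie on $\re\theta=\pi$ (mod $2\pi$),
whatever the number of flavors, the mass ratios and the Dyson index. For two or
more flavors the zeros are the energy levels of an ideal Fermi gas whose net
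charge has the distribution of $\nu$. The proof uses no closed form for the sum
over $\nu$. It rests on the diffusion equation (\ref{diffusion}), whose initial
condition for $N$ flavors is given by its solution for $N-1$ flavors through
(\ref{recursion}).

These results concern the integral over the constant modes, and we make no claim
about corrections to it from higher orders of chiral perturbation theory. We
have also not shown that the levels $\eta_j$ are nondegenerate. A further
question comes from the observation in \cite{JSV} that (\ref{jsv}) is a limit of
the Itzykson--Zuber integral for rectangular matrices, which involves
$\det_{k,l}I_\nu(r_ks_l)$. It would be interesting to know whether
$\sum_\nu z^\nu\det_{k,l}I_\nu(r_ks_l)$ has only negative zeros for all distinct
positive $r_k$ and distinct positive $s_l$. Theorem \ref{main} settles the
confluent limit in which all the $s_l$ coincide.

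\end{document}
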